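# CROSS-VALIDATION FOR KERNEL REGRESSION WITH ARBITRARY DESIGN

Claude

*Autonomous unpublished manuscript*

We study the choice of a kernel, and in particular of a bandwidth, for the Nadaraya–Watson estimate by leave-one-out cross-validation. The observations are independent and identically distributed, the responses are bounded, and the kernels are symmetric and nonnegative. Nothing further is assumed about the regression function, the design distribution, or the space that carries it. We show that the cross-validation score, less a term common to all kernels, approximates the integrated square error uniformly over a family of kernels. The relative error is arbitrarily small and the additive error is of order $v(\log n)^2/n$, where $v$ is a combinatorial dimension of the family, equal to one for the usual bandwidth families. The constants do not depend on the design or its dimension. The global minimizer is therefore asymptotically optimal whenever the best attainable error is of larger order. For the usual compactly supported kernels in Euclidean space, we prove almost sure optimality when the response has finite moments and the model is nondegenerate on a single cube.

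*Key words and phrases.* Nonparametric regression, kernel regression, cross-validation, oracle inequality, distribution-free bounds.

## 1. Introduction.

Cross-validation is used to choose bandwidths in settings far removed from those in which it has been justified. Designs are clustered, or lie near manifolds, or consist of curves, and the dimension may be comparable to the sample size. The appeal of the method is that it requires no knowledge of such matters. Our purpose is to show that, for local averaging, its optimality does not depend on them either.

Let $(X_1,Y_1),\dots,(X_n,Y_n)$, $n\ge2$, be independent copies of $(X,Y)$, where $X$ has distribution $\mu$ on a measurable space $\mathcal X$. Write

$$Y_i=f(X_i)+\varepsilon_i,\qquad f(x)=E(Y\mid X=x).$$

A *kernel* is a measurable function $K:\mathcal X^2\to[0,\infty)$ with $K(x,x')=K(x',x)$. The main example is

$$K_h(x,x')=w(\rho(x,x')/h), \tag{1.1}$$

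where $\rho$ is a metric and $h$ is the bandwidth. The estimate of $f$ is

$$f_K(x)=\frac{\sum_jK(x,X_j)Y_j}{\sum_jK(x,X_j)}, \tag{1.2}$$

with $0/0=0$. We would like to choose $K$ from a family $\mathcal K$ so as to minimize the loss

$$L(K)=\int(f_K-f)^2\,d\mu .$$

The integral extends over all of $\mathcal X$, including boundaries and regions where data are sparse. If $f_K^{(i)}$ is (1.2) computed without the $i$th observation, the cross-validation score is

$$CV(K)=\frac1n\sum_i\bigl(Y_i-f_K^{(i)}(X_i)\bigr)^2 .$$

Since a minimum need not exist, we let $\hat K$ be any measurable choice with $CV(\hat K)\le\inf_{\mathcal K}CV+1/n$.

Rice (1984) proved asymptotic optimality of a bandwidth chosen by unbiased risk estimation, and related that method to cross-validation. He treated a smooth periodic function, equally spaced points, a tapered Fourier series, and a minimizer confined to bandwidths of the correct order. He left open whether the minimizer is global and whether smoothness of the kernel matters, and he conjectured that similar results hold with unequal spacing and boundaries.

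Härdle and Marron (1985) proved optimality of cross-validation for (1.2). They assumed Hölder continuity of $f$, the kernel and the design density, restricted the range of $h$, and confined the loss to a region where the density is bounded below. Härdle, Hall and Marron (1988) gave a second order theory. Hall, Li and Racine (2007) and Rachdi and Vieu (2007) treated irrelevant and functional regressors under regularity conditions. For density estimation, by contrast, Stone (1984) needed little more than boundedness of the density.

The closest distribution-free results that we know are in Györfi, Kohler, Krzyżak and Walk (2002, Chapter 8). They concern the mean loss, for finitely many zero-one kernels satisfying a covering condition whose constant depends on the dimension. The remainder is of order $(\log|\mathcal K|/n)^{1/2}$, which exceeds the usual nonparametric risks, or of order $|\mathcal K|\log n/n$.

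Several general theories stop short of this problem. The bounds of Rogers and Wagner (1978) and Devroye and Wagner (1979) control second moments of deleted estimates, which does not suffice for large families. Those of Bousquet and Elisseeff (2002) give exponential tails under uniform stability, which (1.2) lacks. Oracle inequalities for data splitting (van der Vaart, Dudoit and van der Laan, 2006) need a large validation sample. Results for linear smoothers at a fixed design assume an ordered family (Kneip, 1994; Bellec and Yang, 2019) or involve a bound on operator norms (Li, 1987; Arlot and Bach, 2009; Cauchois, Ali and Duchi, 2021).

Our main result implies the following. Suppose $|Y|\le1$, and let $w$ in (1.1) be, for example, the uniform, Epanechnikov, biweight or Gaussian kernel. Then for each $0<\gamma\le1$, with probability at least $1-1/n$,

$$L(\hat K)\le(1+\gamma)\inf_{0<h<\infty}L(K_h)+\frac{C(\log n)^2}{\gamma n}. \tag{1.3}$$

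The constant $C$ is absolute. It is the same for every metric space, design distribution and regression function. The errors may be heteroscedastic or absent.

The usual proofs show that both the score and the loss are close to their expectations. That is false in this generality, because one observation may determine the estimate nearly everywhere. We compare the two random quantities directly. By symmetry of $K$, a point that strongly influences many others must have more total kernel weight than they have. If the points are examined in decreasing order of total weight, such influence runs forward in time, where a martingale argument absorbs it. The influence that runs backward is bounded.

The paper is arranged as follows. Section 2 proves that cross-validation estimates the loss uniformly over a family of kernels. Section 3 applies this to bandwidths and bandwidth matrices, admits unbounded responses, and obtains a regression counterpart of Stone's theorem. Section 4 gives two examples, the second showing that the remainder in (1.3) is within a factor $\log\log n$ of the best possible.

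## 2. Loss estimation.

This section contains the main argument. Theorem 2.1 relates the score to the errors of the deleted estimates at an arbitrary fixed design. Theorem 2.2 relates it to $L$, and Corollary 2.1 is the resulting oracle inequality. The letter $C$ denotes an absolute constant, not always the same one. Families of kernels are assumed to be countable, or jointly measurable in a Euclidean parameter, so that the events below are measurable for the completed probability.

We first measure the size of $\mathcal K$. Given points $x_1,\dots,x_{2n}$, call two kernels *close* if the values they give to

$$\frac{\sum_{j\in S}K(x_i,x_j)y_j}{\sum_{j\in S}K(x_i,x_j)}$$

differ by at most $1/n$ for all $i$, all $S\subset\{1,\dots,2n\}$ and all $y\in[-1,1]^{2n}$. Let $\mathcal N$ be the least integer such that, for any $2n$ points, there are at most $\mathcal N$ members of $\mathcal K$ with every member of $\mathcal K$ close to one of them. Clearly $\mathcal N\le|\mathcal K|$. Infinite families are treated in Section 3.

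Put $e_i=f_K^{(i)}(X_i)-f(X_i)$, $A(K)=\sum e_i^2$ and $V_n=n^{-1}\sum\varepsilon_i^2$. Then $V_n$ does not depend on $K$, and

$$n\,[CV(K)-V_n]=A(K)-2\sum_i\varepsilon_ie_i. \tag{2.1}$$

We will make repeated use of a standard inequality. Let $\xi_1,\xi_2,\dots$ be independent with $Ee^{u\xi_j}\le e^{u^2/2}$ for all $u$. This holds if each $\xi_j$ has mean zero and lies in an interval of length 2 (Hoeffding, 1963). If $a_j$ is a function of $\xi_1,\dots,\xi_{j-1}$, then $\exp\sum(\pm\lambda a_j\xi_j-\lambda^2a_j^2/2)$ has expectation at most one. Hence, for $\lambda,t>0$,

$$P\Bigl\{\Bigl|\sum a_j\xi_j\Bigr|>\lambda\sum a_j^2+t/\lambda\Bigr\}\le2e^{-t}. \tag{2.2}$$

The first lemma handles the last term of (2.1), and shows the ordering argument in its simplest form.

**LEMMA 2.1.** *Let $(K_{ij})$ be a symmetric nonnegative matrix with zero diagonal. Put $D_i=\sum_jK_{ij}$ and $W_{ij}=K_{ij}/D_i$. Let the $\varepsilon_i$ be independent with $Ee^{u\varepsilon_i}\le e^{u^2/2}$, and let $e=b+W\varepsilon$ for a fixed vector $b$. For $0<\gamma\le1$ and $t>0$, with probability at least $1-6e^{-t}$,*

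$$|\langle\varepsilon,e\rangle|\le\gamma\|e\|^2+12t/\gamma .$$

PROOF. Relabel so that $D_1\ge D_2\ge\cdots$, and let $U$ be the part of $W$ above the diagonal. Its row sums are at most one. So are its column sums, since

$$\sum_{i<j}K_{ij}/D_i\le\sum_iK_{ji}/D_j\le1 .$$

Thus $U$ has operator norm at most one, although the norm of $W$ may be large.

Write $e=p+q$, where $p=b+(W-U)\varepsilon$ and $q=U\varepsilon$. Then $p_i$ depends only on errors preceding $i$, and $q_i$ only on errors following $i$. Also $\langle p,q\rangle=\sum_j(U^Tp)_j\varepsilon_j$, and $(U^Tp)_j$ depends only on errors preceding $j$. By (2.2), outside an event of probability $2e^{-t}$, we have $|\langle p,q\rangle|\le\|p\|^2/4+4t$. Expanding $\|p+q\|^2$ then gives

$$\|p\|^2+\|q\|^2\le2\|e\|^2+16t. \tag{2.3}$$

Now apply (2.2) with $\lambda=\gamma/2$ to $\langle\varepsilon,p\rangle$, and in reverse order to $\langle\varepsilon,q\rangle$. Outside a further event of probability $4e^{-t}$,

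$$|\langle\varepsilon,e\rangle|\le(\gamma/2)(\|p\|^2+\|q\|^2)+4t/\gamma .$$

Substituting (2.3) proves the lemma.

**THEOREM 2.1.** *Let the design points be fixed and arbitrary, and let the $Y_i$ be independent with $|Y_i|\le M$ and means $f(X_i)$. For $0<\gamma\le1$ and $0<\delta<1$, with probability at least $1-\delta$,*

$$\bigl|n[CV(K)-V_n]-A(K)\bigr|\le\gamma A(K)+CM^2\log(2\mathcal N/\delta)/\gamma\qquad\text{for all }K\in\mathcal K .$$

PROOF. By scaling take $M=1$. For each kernel the vector $(e_i)$ has the form required by Lemma 2.1, with $K_{ij}=K(X_i,X_j)$ for $i\ne j$. Take the representatives in the definition of $\mathcal N$, listing each design point twice. Apply the lemma to each of them, with $\gamma/2$ and $t=\log(6\mathcal N/\delta)$. Passing to a close kernel changes $\sum\varepsilon_ie_i$ by at most 2 and $A$ by at most 4. The result follows from (2.1).

It remains to compare $A(K)$ with $nL(K)$ when the design is random. We will do this by dividing a double sample at random. The next lemma plays the role of Lemma 2.1 for the signs that determine the division. It places no restriction on how $e_i$ depends on the earlier signs.

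**LEMMA 2.2.** *Let $s_1,\dots,s_N$ be independent symmetric signs. Let $e_i\in[-1,1]$ be a function of the signs other than $s_i$. Suppose that $\tau\ge1$ and numbers $a_{ij}\ge0$, $i<j$, satisfy the following conditions.*

(1) *For $i<j$, reversing $s_j$ changes $e_i$ by at most $4a_{ij}$.*

(2) *$\sum_{j>i}a_{ij}\le\tau$ for each $i$.*

(3) *For each $j$ there is a set $T_j$ of at most $\tau$ indices such that $\sum_{i<j,\ i\notin T_j}a_{ij}\le1$.*

*Then for $0<\gamma\le1$ and $t>0$, with probability at least $1-10e^{-t}$,*

$$\Bigl|\sum s_ie_i^2\Bigr|\le\gamma\sum e_i^2+C\tau t/\gamma .$$

PROOF. Let $g_{ij}=E(e_i^2\mid s_1,\dots,s_j)$. Then $g_{iN}=e_i^2$ and $g_{ii}=g_{i,i-1}$. For $j>i$ we can write

$$g_{ij}-g_{i,j-1}=s_jc_{ij},$$

where $c_{ij}$ depends only on $s_1,\dots,s_{j-1}$. Let $e_i^\pm$ denote $e_i$ with $s_j$ set to $\pm1$. Then $c_{ij}$ is the conditional expectation of $(e_i^+-e_i^-)(e_i^++e_i^-)/2$, so by (1)

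$$|c_{ij}|\le4a_{ij}E(|e_i|\mid s_1,\dots,s_{j-1})\le4a_{ij}\,g_{i,j-1}^{1/2}. \tag{2.4}$$

Define

$$G=\sum_ie_i^2,\qquad\bar G=\sum_ig_{ii},\qquad Q=\sum_j\Bigl(\sum_{i<j}|c_{ij}|\Bigr)^2,$$

$$Q_1=\sum_{i<j}c_{ij}^2,\qquad Q_2=\tau^{-1}\sum_{i<j}a_{ij}\,g_{i,j-1}.$$

Split the inner sum in $Q$ according to whether $i\in T_j$, and apply the Cauchy–Schwarz inequality to each part. Using (2.4) and (3) for the part outside $T_j$, we obtain

$$Q\le2\tau Q_1+32\tau Q_2. \tag{2.5}$$

For coefficients $\theta_{ij}\in[-1,1]$ depending only on $s_1,\dots,s_{j-1}$, put

$$Z(\theta)=\sum_js_j\sum_{i<j}\theta_{ij}c_{ij}.$$

Let $Z_1,\dots,Z_4$ correspond, respectively, to

$$\theta_{ij}=1,\qquad\theta_{ij}=g_{i,j-1},\qquad\theta_{ij}=\tau^{-1}\sum_{k>j}a_{ik},\qquad\theta_{ij}=s_i .$$

The third choice is allowed by (2). We claim that

$$G=\bar G+Z_1,\qquad Q_1\le G-2Z_2,\qquad Q_2\le\bar G+Z_3,\qquad\sum s_ie_i^2=\sum s_ig_{ii}+Z_4. \tag{2.6}$$

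The first, third and fourth relations follow on substituting $g_{ik}=g_{ii}+\sum_{i<j\le k}s_jc_{ij}$. For the second, sum the identity

$$g_{ij}^2-g_{i,j-1}^2=2s_jg_{i,j-1}c_{ij}+c_{ij}^2$$

over $i<j$, and use $g_{iN}^2\le e_i^2$.

Put $\Delta=\lambda Q+t/\lambda$. Five applications of (2.2) show that, with probability at least $1-10e^{-t}$,

$$\max_{k\le4}|Z_k|\le\Delta,\qquad\Bigl|\sum s_ig_{ii}\Bigr|\le\lambda\bar G+t/\lambda .$$

On this event (2.6) gives $\bar G\le G+\Delta$ and $Q_1,Q_2\le G+2\Delta$. By (2.5), $Q\le34\tau(G+2\Delta)$. Choose $\lambda=\gamma/(272\tau)$. Then $\Delta\le(\gamma/8)(G+2\Delta)+t/\lambda$, and so

$$\Delta\le\gamma G/6+4t/(3\lambda).$$

The last relation in (2.6) now yields

$$\Bigl|\sum s_ie_i^2\Bigr|\le\lambda G+2\Delta+t/\lambda\le\gamma G+4t/\lambda,$$

as required.

Condition (1) can fail for a kernel estimate when unusually few of the neighbors of some point are selected. We deal with this by setting such neighborhoods aside. They are unlikely enough that doing so costs only a constant factor in probability.

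**LEMMA 2.3.** *Let $(K_{ij})$ be a symmetric nonnegative $N\times N$ matrix, $N\ge2$, and let $y_i,f_i\in[-1,1]$ be fixed. Let $s_1,\dots,s_N$ be independent symmetric signs, $S=\{j:s_j=1\}$, and*

$$e_i=\frac{\sum_{j\in S,\,j\ne i}K_{ij}y_j}{\sum_{j\in S,\,j\ne i}K_{ij}}-f_i .$$

*For $0<\gamma\le1$ and $t>0$, with probability at least $1-22e^{-t}$,*

$$\Bigl|\sum s_ie_i^2\Bigr|\le\gamma\sum e_i^2+Ct\log N/\gamma .$$

PROOF. Let $\tau=\lceil16\log(2N^2)\rceil$. For each $i$, list the other indices in decreasing order of $K_{ij}$, breaking ties in a fixed way.

We construct a set $F$, initially empty. Suppose there are $i\notin F$ and $k\ge\tau$ such that, among the first $k$ indices of the $i$th list that lie outside $F$, fewer than $k/4$ belong to $S$. Take the lexicographically first such pair $(i,k)$ and add these $k$ indices to $F$. Repeat until no such pair remains.

A sequence $\pi=((i_1,k_1),\dots,(i_m,k_m))$ of pairs, possibly empty, determines disjoint blocks of sizes $k_1,\dots,k_m$ without reference to the signs. Let $F_\pi$ be their union. Let $E_\pi$ be the event that each block has less than a quarter of its members in $S$. This event depends only on the signs in $F_\pi$, and it occurs if the construction produces $\pi$. Hoeffding's inequality and the choice of $\tau$ give

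$$P(E_\pi)\le e^{-|F_\pi|/8},\qquad\sum_\pi e^{-|F_\pi|/16}\le\sum_{m\ge0}(N^2e^{-\tau/16})^m\le2. \tag{2.7}$$

Fix $\pi$, condition on the signs in $F_\pi$, and let $I$ be the complement of $F_\pi$. For $i\in I$, let $\kappa_i$ be the $\tau$th largest of the numbers $K_{ij}$, $j\in I\setminus\{i\}$, or zero if there are fewer than $\tau$ of them. With $j$ ranging over $I\setminus\{i\}$, put

$$T_i=\{j:K_{ij}>\kappa_i\},\qquad r_i=\sum_j\min(K_{ij},\kappa_i),\qquad a_{ij}=\min(1,K_{ij}/r_i).$$

If $r_i=0$, we take $a_{ij}$ to be the indicator of $K_{ij}>0$. In either case $|T_i|\le\tau-1$ and $\sum_{j\notin T_i}a_{ij}\le1$. This gives condition (2) of Lemma 2.2. Now order $I$ by decreasing $r_i$. If $i$ precedes $j$, symmetry of $K$ gives $a_{ij}\le a_{ji}$, so condition (3) holds as well.

Write $D_i=\sum_{j\in S,\,j\ne i}K_{ij}$, where indices in $F_\pi$ are included, and define

$$\tilde e_i=\frac{\sum_{j\in S,\,j\ne i}K_{ij}y_j}{\max(D_i,r_i/4)}-f_i,\qquad i\in I.$$

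The ratio lies in $[-1,1]$. Adding $j$ to $S$ changes its numerator and its denominator by at most $K_{ij}$ each, and the new denominator is at least $\max(K_{ij},r_i/4)$. Thus $\tilde e_i$ changes by at most $8a_{ij}$, and Lemma 2.2 applies to the functions $\tilde e_i/2$. With conditional probability at least $1-10e^{-t}$,

$$\Bigl|\sum_{i\in I}s_i\tilde e_i^{\,2}\Bigr|\le\gamma\sum_{i\in I}\tilde e_i^{\,2}+C\tau t/\gamma. \tag{2.8}$$

By (2.7), the probability that the construction produces a sequence for which (2.8) fails or $|F_\pi|>16t$ is at most

$$\sum_\pi e^{-|F_\pi|/8}\bigl(10e^{-t}+1\{|F_\pi|>16t\}\bigr)\le22e^{-t}.$$

Finally, consider the sequence actually produced, and let $i\in I$. For $0\le u<\kappa_i$, the set $\{j\in I\setminus\{i\}:K_{ij}>u\}$ is an initial segment of the remaining list, with at least $\tau$ members. Since the construction has stopped, at least a quarter of them belong to $S$. Integrating over $u$ gives $D_i\ge r_i/4$, so $\tilde e_i=e_i$. Outside the exceptional event, the indices in $F_\pi$ contribute at most $4|F_\pi|\le64t$ to $|\sum s_ie_i^2|$. The lemma follows from (2.8).

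We can now prove the main result.

**THEOREM 2.2.** *Let the observations be independent and identically distributed with $|Y|\le M$. For $0<\gamma\le1$ and $0<\delta<1$, with probability at least $1-\delta$,*

$$|CV(K)-V_n-L(K)|\le\gamma L(K)+\frac{CM^2\log n\,\log(n\mathcal N/\delta)}{\gamma n}\qquad\text{for all }K\in\mathcal K. \tag{2.9}$$

PROOF. Take $M=1$, $\eta=\gamma/15$ and $t=\log(176\sqrt n\,\mathcal N/\delta)$. Following Vapnik and Chervonenkis (1971), introduce an independent second sample $(X_i',Y_i')$ of size $n$, and put

$$A'(K)=\sum_i\bigl(f_K(X_i')-f(X_i')\bigr)^2 .$$

The two samples may be generated by drawing $2n$ observations and then choosing a uniformly distributed subset $S$ of size $n$ as the first sample. Condition on the $2n$ observations. The set $S$ is distributed as in Lemma 2.3, conditioned on $|S|=n$, an event of probability $\binom{2n}n4^{-n}\ge1/(2\sqrt n)$. In the notation of that lemma,

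$$\sum s_ie_i^2=A(K)-A'(K),\qquad\sum e_i^2=A(K)+A'(K).$$

Apply the lemma to the representatives of $\mathcal K$, which depend only on the $2n$ design points. Passing to a close kernel changes $A$ and $A'$ by at most 4 each. Hence, outside an event of probability $44\sqrt n\,\mathcal Ne^{-t}=\delta/4$, every $K$ satisfies $|A-A'|\le\eta(A+A')+Ct\log n/\eta$. Since $A+A'\le2A'+|A-A'|$, this implies

$$|A(K)-A'(K)|\le4\eta A'(K)+Ct\log n/\eta\qquad\text{for all }K. \tag{2.10}$$

Now fix the first sample and a kernel $K$. The variable $A'(K)$ has mean $nL(K)$ and variance at most $4nL(K)$. By Chebyshev's inequality, with probability at least $1/2$,

$$|A'(K)-nL(K)|\le(8nL(K))^{1/2}\le\eta nL(K)+2/\eta. \tag{2.11}$$

Together (2.10) and (2.11) imply, for a suitable absolute constant,

$$|A(K)-nL(K)|\le9\eta nL(K)+Ct\log n/\eta. \tag{2.12}$$

If the first sample is such that (2.12) fails for some $K$, then (2.10) fails with conditional probability at least $1/2$. Therefore (2.12) holds for all $K$ with probability at least $1-\delta/2$.

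Lastly, apply Theorem 2.1 conditionally on the design, with $\eta$ and $\delta/2$. By (2.12), $A\le2nL+Ct\log n/\eta$. Adding the two bounds gives

$$|n(CV-V_n)-nL|\le11\eta nL+Ct\log n/\eta,$$

which implies (2.9).

**COROLLARY 2.1.** *Under the assumptions of Theorem 2.2, with $M\ge1$, with probability at least $1-\delta$,*

$$L(\hat K)\le(1+\gamma)\inf_{\mathcal K}L(K)+\frac{CM^2\log n\,\log(n\mathcal N/\delta)}{\gamma n}. \tag{2.13}$$

PROOF. Use (2.9) with $\gamma/4$, and call its last term $r$. For any $K$,

$$(1-\gamma/4)L(\hat K)\le CV(\hat K)-V_n+r\le(1+\gamma/4)L(K)+2r+1/n .$$

The result follows because $(1+\gamma/4)/(1-\gamma/4)\le1+\gamma$.

The comparison in (2.13) is with the kernel that is best for the sample in hand, used on all $n$ observations. No triangle inequality, covering property or smoothness entered the proof. Symmetry and nonnegativity did, so the argument does not cover higher order kernels or local polynomials. Nor does it give a limiting distribution for the selected bandwidth, as Rice obtained under smoothness assumptions. We have made no attempt to find good numerical constants.

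## 3. Bandwidth choice.

We now turn to families with continuous parameters. By a *comparison* we mean a statement about $K$ of the form

$$K(x,x')>uK(x,x''),$$

where $x,x',x''\in\mathcal X$ and $u\ge0$ are fixed. Say that $\mathcal K$ has *dimension at most* $v$, where $v\ge1$, if any $m$ comparisons take at most $(3m)^v$ patterns of truth values as $K$ ranges over $\mathcal K$.

**LEMMA 3.1.** *If $\mathcal K$ has dimension at most $v$, then $\log\mathcal N\le Cv\log n$.*

PROOF. Given $2n$ points, use the comparisons formed from all triples of them and all multiples $u$ of $1/(4n^2)$ in $[0,1]$. There are at most $40n^5$ of these. It is enough to show that two kernels with the same pattern are close.

Fix $i$ and $S$. The comparisons with $u=0$ show that the two kernels vanish at the same pairs. If all the weights vanish, both estimates are zero. Otherwise, the comparisons with $u=1$ show that some $l\in S$ has the largest weight under both kernels. Divide the weights of each kernel by its $l$th weight. Corresponding weights then differ by at most $1/(4n^2)$, and both totals are at least one. The weighted averages therefore differ by at most $2\cdot2n/(4n^2)=1/n$.

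Call $w:[0,\infty)\to[0,\infty)$ *regular* if it is nonincreasing, is positive near zero, and $\log w(e^u)$ is concave in $u$, the value $-\infty$ being allowed. The uniform, triangular, Epanechnikov, biweight, tricube, Gaussian, exponential and Cauchy kernels are regular. For such $w$ and $0\le a\le b$,

$$w(b/h)/w(a/h)\ \text{ is nondecreasing in }h\text{ where }w(a/h)>0. \tag{3.1}$$

**LEMMA 3.2.** *The following families have the stated dimension or less.*

(1) *The family (1.1), $0<h<\infty$, with $w$ regular and $\rho$ any symmetric nonnegative measurable function: dimension $1$.*

(2) *The kernels $\exp\{-(x-x')^TH(x-x')\}$ on $\mathbb R^d$, with $H$ nonnegative definite: dimension $d(d+1)/2$, or $d$ if $H$ is diagonal.*

(3) *All nonnegative linear combinations of $v$ given kernels: dimension $v$.*

PROOF. In case (1), it follows from (3.1) that each comparison holds on an interval of values of $h$. Hence $m$ comparisons have at most $2m+1$ patterns. In the other cases each comparison is constant or is an affine inequality in the $v$ parameters, after taking logarithms in case (2). An arrangement of $m$ hyperplanes in $\mathbb R^v$ has at most $(2m+1)^v$ faces.

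These lemmas and Corollary 2.1 prove (1.3). They also give the following, in which $L^*=\inf_{\mathcal K}L(K)$.

**THEOREM 3.1.** *Let $\mathcal K$, which may depend on $n$, have dimension at most $v=v_n$.*

(1) *If $|Y|\le M$, where $M\ge1$, and $r_n=CM^2v(\log n)^2/n$, then*

$$EL(\hat K)\le EL^*+2(r_nEL^*)^{1/2}+r_n .$$

*The distribution and the space may depend on $n$.*

(2) *Let the distribution be fixed, with $E|Y|^p<\infty$ for some $p>2$. Then $L(\hat K)/L^*\to1$ almost surely on the event that*

$$\frac{n^{1-2/p}L^*}{v_n(\log n)^2}\to\infty. \tag{3.2}$$

*If $Y$ is bounded, $2/p$ may be replaced by zero.*

PROOF. For (1), take $\delta=1/n$ in (2.13) and use $L\le4M^2$ on the exceptional event. This gives $EL(\hat K)\le(1+\gamma)EL^*+r_n/\gamma$ for every $\gamma\in(0,1]$. Minimizing over $\gamma$ proves the claim.

For (2), let $Y'=Y1\{|Y|\le n^{1/p}\}$ and $f'(x)=E(Y'\mid X=x)$. Almost surely, for large $n$, truncation changes none of the first $n$ responses, and so changes neither the estimates nor the scores. Moreover

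$$\int(f-f')^2d\mu\le n^{2/p-1}E|Y|^p,$$

so replacing $f$ by $f'$ changes every $L(K)^{1/2}$ by $O(n^{1/p-1/2})$. Apply (2.13) to the truncated responses with $M=n^{1/p}$ and $\delta=n^{-2}$. The Borel–Cantelli lemma gives $\limsup L(\hat K)/L^*\le1+\gamma$ almost surely on the event (3.2). Let $\gamma$ tend to zero through a sequence. If $Y$ is bounded, no truncation is needed.

A condition such as (3.2) says that the problem is not essentially parametric, as it is when $f$ is constant. We next verify it from assumptions on one cube, however small. Outside the cube the design is unrestricted, and $f$ need not be continuous anywhere.

**THEOREM 3.2.** *Let $\mathcal X=\mathbb R^d$ and $K_h(x,x')=w(|x-x'|/h)$, $0<h<\infty$, where $w$ is regular and has bounded support. Let the distribution be fixed, and let $Y$ have finite moments of all orders. Assume that on some cube $\Omega$*

(1) *$\mu$ is bounded below by a positive multiple of Lebesgue measure;*

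(2) *$f$ is not Lebesgue almost everywhere constant;*

(3) *$E(\varepsilon^2\mid X=x)$ is bounded away from zero and $E(\varepsilon^4\mid X=x)$ is bounded.*

*Then*

$$L(\hat K)\Big/\inf_{0<h<\infty}L(K_h)\to1\qquad\text{almost surely.}$$

PROOF. In this proof the positive constants $c,C$ may depend on $d$, $w$ and the distribution. After rescaling, $\Omega=[0,1]^d$, $w\le1$, $w(1/2)>0$ and $w(1)=0$. Write $f_h$ and $L(h)$ for the estimate and its loss, and put $\alpha=1/(8d+4)$. We will show that almost surely, for large $n$,

$$\inf_hL(h)\ge cn^{-1+\alpha d/2}. \tag{3.3}$$

Then (3.2) holds for large $p$.

First let $h\ge n^{-\alpha}$. Put $D_h(x)=n^{-1}\sum_jK_h(x,X_j)$, so that $0\le D_h\le1$ and

$$D_h(x)\,[f_h(x)-f(x)]=n^{-1}\sum_jK_h(x,X_j)\,[Y_j-f(x)].$$

The function $K_h(x,\cdot)$ is a mixture of indicators of balls. The empirical means of $1_B(X)$ and $Y1_B(X)$ are almost surely within $O(n^{-1/3})$ of their expectations, uniformly over balls $B$. This follows from the Vapnik–Chervonenkis inequality after truncating $Y$ at $n^{1/10}$. Multiply the last display by $f(x)$ and integrate against $\mu$. By symmetry of $K_h$ and the Cauchy–Schwarz inequality,

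$$\|f\|_{L^2(\mu)}L(h)^{1/2}\ge\tfrac12\iint K_h(x,x')[f(x)-f(x')]^2d\mu(x)\,d\mu(x')-O(n^{-1/3}). \tag{3.4}$$

The double integral is at least $cJ$, where $J$ is the Lebesgue integral of $[f(x)-f(x')]^2$ over pairs in $\Omega$ at distance at most $n^{-\alpha}/2$.

Divide $\Omega$ into $q^d$ equal subcubes, with $q=\lceil4\sqrt d\,n^\alpha\rceil$. Points in the same or adjacent subcubes are then within distance $n^{-\alpha}/2$. Any two subcubes are joined by a chain of at most $dq$ distinct steps between equal or adjacent subcubes. Take independent uniform points along the chain. The Cauchy–Schwarz inequality bounds the mean square difference of $f$ at the two ends by $dq\cdot q^{2d}J$. Averaging over the end subcubes and using (2) gives $J\ge cq^{-2d-1}\ge cn^{-1/4}$. By (3.4), $L(h)\ge cn^{-1/2}$, which is more than (3.3) requires.

Now let $h<n^{-\alpha}$. Divide $\Omega$ anew into $m=\lfloor n^{\alpha/2}\rfloor^d$ equal subcubes $\Omega_a$. By (2), there is a set $G\subset\Omega$ of positive volume on which $|f|\ge c$. Let $G_a$ consist of the points of $G\cap\Omega_a$ farther than $n^{-\alpha}$ from the boundary of $\Omega_a$. The total volume discarded tends to zero, so at least $cm$ of the sets $G_a$ have volume at least $c/m$. By Markov's inequality, at least half of these also have $\mu(\Omega_a)\le C/m$. Retain only those subcubes. Almost surely, for large $n$, each contains at most $Cn/m$ design points. We condition on such a design.

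Let $v_{aj}(h)$ be the Lebesgue average over $G_a$ of the weight given to $Y_j$ by $f_h$. It vanishes unless $X_j\in\Omega_a$. The average of $f_h-f$ over $G_a$ is

$$Z_a(h)=\sum_jv_{aj}(h)Y_j-\bar f_a,$$

where $\bar f_a$ is the average of $f$. By Jensen's inequality, $L(h)\ge(c/m)\sum_aZ_a(h)^2$.

If $\sum_jv_{aj}(h)<1/2$ for some $a$, then $f_h=0$ on at least half of $G_a$. In that case $L(h)\ge c/m\ge cm/n$. Let $\mathcal H$ be the set of remaining bandwidths below $n^{-\alpha}$.

For $h\in\mathcal H$ the $Z_a(h)$ are independent. By (3),

$$EZ_a^2\ge c\sum_jv_{aj}^2\ge cm/n,\qquad EZ_a^4\le C(EZ_a^2)^2 .$$

The Paley–Zygmund inequality gives $P(Z_a^2\ge cm/n)\ge c$. By Hoeffding's inequality, outside an event of probability $e^{-cm}$,

$$\sum_aZ_a(h)^2\ge cm^2/n. \tag{3.5}$$

It remains to make (3.5) uniform in $h$. By (3.1), the total weight of the $k$ design points nearest to $x$ is nonincreasing in $h$, apart from an initial interval on which it may vanish. Each individual weight therefore has total variation at most 4, and the array $(v_{aj}(h))$ has total variation at most $4n$ in the $\ell_1$ norm. Hence $O(n^3)$ members of $\mathcal H$ suffice to approximate all these arrays within $n^{-2}$. Eventually $\max_j|Y_j|\le n$, and the approximation then changes the vector $(Z_a)$ by at most $1/n$ in Euclidean norm. The Borel–Cantelli lemma gives (3.5), with a smaller constant, for all $h\in\mathcal H$ and all large $n$. Thus $L(h)\ge cm/n$, and (3.3) is proved.

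## 4. Two examples.

The first example shows why Theorem 2.2 must be stated in terms of the loss and not its expectation. Let $Y\equiv1$, and let $K$ be the indicator that two points are at distance at most $h$. Then $L(K)$ is the probability that a new point is farther than $h$ from the sample, and $CV(K)$ is the fraction of sample points having no neighbor. The latter is the Good–Turing estimate of the missing mass, studied in metric spaces by Maurer (2022). Theorem 2.2 gives an exponential bound for its error in every metric space, uniformly in $h$.

Take $h=1$ and $\mathcal X=\mathbb R^d$ with $d=n^2$. Let $X=0$ with probability $1/n$, and otherwise let $X$ be uniform on the coordinate unit vectors. If the origin is in the sample, then $L=0$. If it is not, which has probability tending to $e^{-1}$, then $L\ge1-2/n$. Thus the loss is not concentrated near any constant. By (2.9), cross-validation follows it in both cases.

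The second example shows that the remainder cannot be much reduced. Let

$$m=\lfloor n/(1+\log n)\rfloor,\qquad k=\lfloor\log n/(3\log\log n)\rfloor .$$

Let $X$ be uniform on $\{1,\dots,m\}$. Let $Y=f(X)$, where $f$ equals 1 at even points and $1-1/n$ at odd points. Use the uniform kernel with just two bandwidths, giving $K_1(x,x')=1\{x=x'\}$ and $K_2\equiv1$.

Consider the event that exactly $k$ values of $X$ are absent from the sample and that every other value occurs at least twice. A specified set of $k$ values is absent with probability

$$(1-k/m)^n=(en)^{-k}(1+o(1)).$$

Given this, the expected number of other values occurring at most once is

$$m(1+n/m)e^{-n/m}(1+o(1))\to e^{-1}.$$

There are at least $(m/k)^k$ choices for the absent set, and they give disjoint events. For large $n$ our event therefore has probability at least

$$\frac13\Bigl(\frac m{ekn}\Bigr)^k\ge\frac13(\log n)^{-2k}\ge\frac13n^{-2/3}>\frac1n .$$

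On this event $CV(K_1)=0<CV(K_2)$, so the exact minimizer is $K_1$. But

$$L(K_1)\ge\frac km\Bigl(1-\frac1n\Bigr)^2\sim\frac{(\log n)^2}{3n\log\log n},\qquad L(K_2)\le n^{-2}.$$

Hence, at confidence level $1-1/n$ and for fixed $\gamma$, the remainder in (2.13) cannot be of smaller order than $(\log n)^2/(n\log\log n)$, even for two kernels. The same is true of (1.3), since $K_1$ remains a minimizer when all bandwidths are allowed.

## REFERENCES

ARLOT, S. and BACH, F. (2009). Data-driven calibration of linear estimators with minimal penalties. arXiv:0909.1884.

BELLEC, P. C. and YANG, D. (2019). The cost-free nature of optimally tuning Tikhonov regularizers and other ordered smoothers. arXiv:1905.12517.

BOUSQUET, O. and ELISSEEFF, A. (2002). Stability and generalization. *J. Mach. Learn. Res.* **2** 499–526.

CAUCHOIS, M., ALI, A. and DUCHI, J. (2021). A comment and erratum on "Excess optimism: How biased is the apparent error of an estimator tuned by SURE?" arXiv:2112.14353.

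DEVROYE, L. and WAGNER, T. J. (1979). Distribution-free performance bounds for potential function rules. *IEEE Trans. Inform. Theory* **25** 601–604.

GYÖRFI, L., KOHLER, M., KRZYŻAK, A. and WALK, H. (2002). *A Distribution-Free Theory of Nonparametric Regression.* Springer, New York.

HALL, P., LI, Q. and RACINE, J. S. (2007). Nonparametric estimation of regression functions in the presence of irrelevant regressors. *Rev. Econom. Statist.* **89** 784–789.

HÄRDLE, W., HALL, P. and MARRON, J. S. (1988). How far are automatically chosen regression smoothing parameters from their optimum? *J. Amer. Statist. Assoc.* **83** 86–95.

HÄRDLE, W. and MARRON, J. S. (1985). Optimal bandwidth selection in nonparametric regression function estimation. *Ann. Statist.* **13** 1465–1481.

HOEFFDING, W. (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* **58** 13–30.

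KNEIP, A. (1994). Ordered linear smoothers. *Ann. Statist.* **22** 835–866.

LI, K.-C. (1987). Asymptotic optimality for $C_p$, $C_L$, cross-validation and generalized cross-validation: Discrete index set. *Ann. Statist.* **15** 958–975.

MAURER, A. (2022). Concentration of the missing mass in metric spaces. Preprint.

RACHDI, M. and VIEU, P. (2007). Nonparametric regression for functional data: Automatic smoothing parameter selection. *J. Statist. Plann. Inference* **137** 2784–2801.

RICE, J. (1984). Bandwidth choice for nonparametric regression. *Ann. Statist.* **12** 1215–1230.

ROGERS, W. H. and WAGNER, T. J. (1978). A finite sample distribution-free performance bound for local discrimination rules. *Ann. Statist.* **6** 506–514.

STONE, C. J. (1984). An asymptotically optimal window selection rule for kernel density estimates. *Ann. Statist.* **12** 1285–1297.

VAN DER VAART, A. W., DUDOIT, S. and VAN DER LAAN, M. J. (2006). Oracle inequalities for multi-fold cross validation. *Statist. Decisions* **24** 351–371.

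VAPNIK, V. N. and CHERVONENKIS, A. YA. (1971). On the uniform convergence of relative frequencies of events to their probabilities. *Theory Probab. Appl.* **16** 264–280.
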